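# Output-Sensitive Multiscale Sparse Fourier Algorithms for Noisy High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Christlieb and Wang recover a random $s$-sparse trigonometric polynomial of bandwidth $N$ in $d$ variables from $\Theta(sd\log N)$ noisy samples on average, provided that no "worst case scenario" occurs. We give an algorithm that works for every frequency set. Its cost is governed by the number $H$ of bits needed to list the frequencies in sparse form, which is always $O(sd\log N)$ and may be only logarithmic in $d$. The algorithm is not told $H$. At a fixed noise level it runs in time $H$ times a polylogarithmic factor. In a wide range of parameters it takes $O(H/\log s)$ samples, and a lower bound attached to each individual signal shows that this is optimal.

## 1 Introduction

Functions of many variables are often sparse in two ways at once. Few Fourier modes are active, and each active frequency vector has few nonzero entries, most of them small. Sparse Fourier transforms exploit the first property. The second is usually expressed through a search space $\Gamma\subset\mathbb Z^d$, such as a hyperbolic cross, that the user must supply.

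In one dimension, sublinear algorithms based on random arithmetic progressions were developed in [7, 9, 14], and Kapralov [18] reached $O(s\log N)$ samples in time $s\log^{O(1)}N$. Iwen [16] gave a deterministic method based on Chinese remaindering. The phase shift algorithm of [19] reads a frequency from the ratio of two short transforms. It was made robust in [6] by reading a few digits at a time.

Choi, Christlieb and Wang extended the last two methods to $d$ dimensions [4, 5]. Their main theorem for noisy data [5, Theorem 2] states average-case bounds of $\Theta(sd\log N)$ samples and $\Theta(sd\log s\log N)$ time. It assumes random signals, $N>5s$, Gaussian noise of variance $O(s)$, and the absence of certain collision patterns. For arbitrary signals on a grid, Nakos, Song and Wang [21] use $O(sd\log N\log s)$ samples and time nearly linear in $N^d$. Cheraghchi and Lyu [3] recently obtained this sample count in time polynomial in $sd\log N$, for $N$ a power of two.

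For a given search space of width $O(s)$, Kämmerer, Krahmer and Volkmer [17] use $O(s\log|\Gamma|)$ samples, with runtime at least of order $d|\Gamma|$. Gross, Iwen, Kämmerer and Volkmer [13] run in sublinear time, and both of their complexities are $O(sd\log^c|\Gamma|)$. On the Boolean cube, Amrollahi, Zandieh, Kapralov and Krause [1] recover frequencies with at most $r$ nonzero entries from $O(sr\log d)$ samples, in time nearly linear in $sd$. Sparse exponents [15] and coefficients of unequal lengths [10] have also been exploited in exact polynomial interpolation, where there is no noise.

In this paper, each frequency is charged only for its own length. Let $H$ and $L$ be the total and the largest bit length of the frequencies, and let $Z$ be their total number of nonzero entries. Suppose for now that the coefficients have size about one, and let the noise variance be $\sigma^2$. Theorem 2 recovers every such signal from
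$$O\left(\frac{H}{\log(2+H/(\sigma^2L))}+Z+s\Lambda+\sigma^2(L+\Lambda)\log s\right)$$
samples in time $(H+\sigma^2L)\Lambda^{O(1)}$, where $\Lambda$ is logarithmic in all parameters. Theorem 3 gives a lower bound that matches this in a wide range.

One consequence is that $O(s\log|\Gamma|)$ samples and nearly linear time suffice for every symmetric lower set $\Gamma$, without $\Gamma$ being supplied. If $d$ and $N$ are fixed positive powers of $s$ and $\sigma=1$, the optimal number of samples is $\Theta(sd)$ on the full cube and $\Theta(s\log s)$ on a hyperbolic cross. The same algorithm attains both. To our knowledge, no earlier noise-robust algorithm on the torus has a cost nearly linear in the length of its output.

We borrow phase shifts and digit correction from [19, 6, 5], shifts of a single line from [13], and hashing by progressions from [7, 9, 14]. We also use Chinese remainder codes [11] and shrinking tables of bucket sums [8, 12]. Compressing sparse frequencies by a random linear map is the idea of [1, 15]. There are two main new steps. The first superposes all scales of all entries, so that a scale uses space only when an entry reaches it. The second is a stability inequality for most nodes of a Vandermonde matrix, however the other nodes cluster.

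As in [5], the signal is exactly sparse and may be sampled adaptively at any point. We do not treat the fixed grids and arbitrary tails of [3, 18, 21]. For dense frequencies, Theorem 2 loses a polylogarithmic factor in time against [5], and up to a factor $\log s$ in samples when $\sigma^2>s/\log s$. Proposition 1 gives a variant without these losses once $d$ exceeds a fixed power of $\Lambda$.

Section 2 fixes the setting. Section 3 develops the multiscale method for one frequency vector. Section 4 gives the algorithm and the main theorem. Section 5 examines optimality, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and Review

In this section, we define the length of a signal and the model of computation. Write $e(t)=e^{2\pi it}$. For real $t$, let $\|t\|$ be the distance to $\mathbb Z$. Logarithms have base 2, and $C,c$ denote positive absolute constants. Let $s,N\ge2$ and
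$$f(x)=\sum_{j=1}^s a_je(w_j\cdot x),\qquad |a_j|\ge1,\qquad \sum_j|a_j|^2\le sR^2, \tag{2.1}$$
with distinct $w_j\in\mathcal B=[-N/2,N/2]^d\cap\mathbb Z^d$. The condition $|a_j|\ge1$ is a choice of units.

Let $r(w)$ be the number of nonzero entries $w(i)$ of $w$, and put
$$\ell(w)=\sum_{i:\,w(i)\ne0}\log\frac{2d\,|w(i)|}{r(w)}.$$
Up to a constant factor, this many bits specify the support of $w$ and then each entry at its own length. Set
$$Z=\sum_jr(w_j),\quad H=\sum_j\ell(w_j),\quad L=\max_j\ell(w_j),\quad \Lambda=\lceil\log(sdNR(\sigma+\sigma^{-1}))\rceil .$$
Then $s-1\le Z\le H\le sL\le sd\log 2N$.

Translating the sample points by $x$ multiplies $a_j$ by $e(w_j\cdot x)$. Once the modes are separated, a shift therefore reveals $w_j\cdot x$ modulo 1. In [5] each shift addresses one coordinate at one scale. Our shifts address many coordinates and scales together.

We use exact real arithmetic and do not charge for evaluating $f$. Frequencies are stored as lists of nonzero entries. A sample point is specified by stored data from which any one coordinate can be computed in polylogarithmic time. Two standard facts are needed.

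**(F1)** Let $V=(z_j^t)_{0\le t<B,\,j\le k}$ with distinct $|z_j|=1$. Then $V$ and $V^*$ can be applied in $(B+k)\log^{O(1)}(B+k)$ operations. Square Vandermonde systems and positive definite Toeplitz systems can be solved equally fast [22]. For $B>k$ the same bound follows for the pseudoinverse $V^+$. Indeed, the range of $V$ is the kernel of the convolution matrix $P$ of $\prod_j(z-z_j)$, and $PP^*$ is positive definite Toeplitz. One projects onto this kernel and solves a square Vandermonde system.

**(F2)** A sum of $k$ exponentials in two variables can be evaluated on a $B\times\nu$ grid in $(k+B\nu)\log^{O(1)}(B\nu/\delta)$ operations, with error at most $\delta$ times the $\ell_1$ norm of the input. In one variable, this map and its transpose cost $O((k+B)\log(B/\delta))$ [23, Chapter 7].

### 2.2 Noise Model

A query at $x$ returns $f(x)+z$. The noise terms of different queries are independent, with $\mathbb Ez=0$ and $\mathbb E|z|^2\le\sigma^2$. They need not be Gaussian. We pass from amplitudes to phases through
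$$|\operatorname{Arg}(1+\zeta)|\le\tfrac\pi2|\zeta|\qquad(|\zeta|<1). \tag{2.2}$$

The following definition describes the phase data that Section 4 will produce.

**Definition.** Numbers $\vartheta_1,\dots,\vartheta_T$ are *$(b,\varepsilon)$-readings* of $\varphi_1,\dots,\varphi_T$ if there are events $E_t,E'_t$ such that $\|\vartheta_t-\varphi_t\|\le2^{-b}$ outside $E_t\cup E'_t$, and
$$\mathbb P\Big(\bigcap_{t\in S}E_t\Big)\le\varepsilon^{|S|}\ \text{ for every set }S,\qquad \mathbb P(E'_t)\le\varepsilon/\Lambda .$$
Probabilities are conditional on the $\varphi_t$ and on everything that happened earlier.

The events $E_t$ will come from the noise. The events $E'_t$ will come from subtracting known modes with imperfect coefficients.

## 3 Multiscale Method

In this section, we recover one vector $w$ from about $r(w)+\ell(w)/b$ readings. Throughout, $b$ is an integer with $b_0\le b\le C\Lambda$, where $b_0$ is a large absolute constant.

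### 3.1 Estimation of Frequency Entries

We begin with a single number of known size.

**Lemma 1.** *For each $n\ge1$ there are multipliers $\alpha_1,\dots,\alpha_J\in[0,1]$, with $n\le J\le Cn$, and a decoder with the following property. Let $X$ be real with $|X|\le2^{nb}$. If $\|\vartheta_t-\alpha_tX\|\le2^{2-b}$ for all but at most $J/100$ indices, the decoder returns an integer at distance less than 1 from $X$. Its output never exceeds $2^{nb}$ in modulus. Construction and decoding take expected time $(nb)^{O(1)}$.*

*Proof.* First consider an integer $Y$ with $|Y|\le2^{nb+1}$, and data with tolerance $\eta=2^{4-b}$. Put $\beta=\max\{b-6,\lceil2\log n\rceil\}$. Choose $J_0=\lceil8nb/\beta\rceil\le17n$ primes in $(2^{\beta-1},2^\beta)$. They exist by Chebyshev's estimates and can be found by random search.

We assign $J_1$ multipliers to each prime $q$. If $\beta=b-6$, take $J_1=1$ and the multiplier $1/q$. Since $\eta<1/(2q)$, a correct datum determines $Y\bmod q$.

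Otherwise $2^{b-6}<q=O(n^2)$. Take $J_1=\lceil8\beta/b\rceil$ multipliers $a/q$ with independent uniform residues $a$. For $y\not\equiv0$ we have $\mathbb P(\|ay/q\|\le2\eta)\le2^{7-b}$. This happens for at least half of the multipliers with probability at most $2^{J_1}2^{(7-b)J_1/2}\le2^{-2\beta}$. Resample until it happens for no $y\not\equiv 0$. Exhaustive search then finds $Y\bmod q$ whenever fewer than a quarter of these data are wrong.

If fewer than $J_0J_1/32$ data are wrong, then fewer than $J_0/8$ residues are wrong. Let $Q\ge2^{\beta J_0/2}$ be the product of the primes, and let $Y'$ have the decoded residues. The fraction $(Y'-Y)/Q$ has reduced denominator at most $Q_0=2^{\beta J_0/8}$. Its distance from $Y'/Q$ is at most $2^{nb+1}/Q<1/(2Q_0^2)$. Only one fraction has these properties, and it is a convergent of $Y'/Q$. This determines $Y$.

For real $X$, append $J_0J_1$ copies of the multiplier 1. Then $J=2J_0J_1$ lies between $n$ and $Cn$. Among the appended data choose $\varphi\in[0,1)$ within $2^{3-b}$ of a majority of them, modulo 1. It satisfies $\|X-\varphi\|\le3\cdot2^{2-b}$. Let $Y$ be the integer nearest to $X-\varphi$. Every correct datum satisfies $\|\vartheta_t-\alpha_t\varphi-\alpha_tY\|\le\eta$, so we can find $Y$. Round $Y+\varphi$ and clip it to $[-2^{nb},2^{nb}]$. ∎

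Next we treat many integers when only their total length is bounded. Put $\operatorname{len}(0)=0$ and $\operatorname{len}(X)=1+b^{-1}\log|X|$ for integers $X\ne0$. This function is subadditive.

**Lemma 2.** *Let $n,\lambda\ge1$, and let $\varepsilon>0$ be smaller than a suitable absolute constant. There is a random real $T\times n$ matrix $A$, with $T=O(\lambda/\varepsilon)$ and $O(\Lambda)$ nonzero entries per column, with the following property. If $X\in\mathbb Z^n$ satisfies $|X_i|\le2^{2\Lambda}$ and $\sum_i\operatorname{len}(X_i)\le\lambda$, then from $(b,\varepsilon)$-readings of $AX$ one computes integers $\hat X_i$ with*
$$\mathbb E\operatorname{len}(\hat X_i-X_i)\le C\varepsilon\qquad\text{for every }i .$$
*The time is $(n+T)\Lambda^{O(1)}$.*

*Proof.* Define the scales $D_0=1$ and $D_{k+1}=2^{b2^k}$. Let $K\ge0$ be least with $2^K\ge\min(\lambda,2\Lambda)$, so that $|X_i|\le D_{K+1}$. For $k\le K$, let $\alpha_{k,t}$ be the multipliers of Lemma 1 with parameter $2^k$. The numbers $\alpha_{k,t}X_i/D_k$ are the *terms* of *packet* $(i,k)$. Send every term to an independent uniform cell among $T$ cells. The entries of $AX$ are the cell sums.

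*Load.* Give a term of value $y$ the load $\min(1,2^b|y|)$. If $X_i\ne0$, its packets with $2^k\le8\operatorname{len}(X_i)$ contain $O(\operatorname{len}(X_i))$ terms. Each term at a higher level $k$ has load at most $2^{-b2^{k-2}}$, so the higher levels contribute $O(1)$. The total load is therefore $O(\lambda)$.

*Failure of a packet.* Fix a packet of $J=O(\lambda)$ terms, and raise the loads of its terms to 1. Place all other terms first, and then place these one at a time. A term *clashes* if its cell already has load at least 1. For a suitable $T=O(\lambda/\varepsilon)$, each clash has conditional probability at most $\varepsilon$.

Discard every clashing term, together with the nonclashing term of the packet in its cell, if there is one. The remaining terms occupy distinct cells. The other contents of each such cell sum to less than $2^{-b}$ in modulus.

Say that the packet *fails* if there are more than $J/400$ clashes, or if more than $J/400$ of these cells suffer $E_t$, or more than $J/400$ suffer $E'_t$. A packet that does not fail supplies data as required by Lemma 1. Each of the first two events has probability at most $2^J\varepsilon^{\lceil J/400\rceil}\le C\varepsilon2^{-J}$. Markov's inequality bounds the third by $400\varepsilon/\Lambda$. Hence
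$$\mathbb P\big(\text{packet }(i,k)\text{ fails}\big)\le C\varepsilon\,(2^{-2^k}+\Lambda^{-1}). \tag{3.1}$$

*Decoding.* Start with $\hat X_i=0$. For $k=K,\dots,0$, subtract $\alpha_{k,t}\hat X_i/D_k$ from the data of packet $(i,k)$, decode by Lemma 1, and add $D_k$ times the result to $\hat X_i$. If $|X_i-\hat X_i|\le D_{k+1}$ and the packet does not fail, the new error is less than $D_k$. Without failures, the final error is zero.

If $k$ is the highest failing level, the final error is at most $(k+2)D_{k+2}$, whose length is $O(2^k)$. Multiply (3.1) by $C2^k$ and sum over $k\le K$. Since $2^K\le4\Lambda$, the sum is $O(\varepsilon)$. ∎

### 3.2 Analysis for a Frequency Vector

We now combine Lemma 2 with hashing of the coordinates. Let $\varepsilon_p=c_0/(p+1)^2$, where $c_0$ is a small absolute constant.

**Theorem 1.** *For each $\mu\ge1$ there are random shifts $x\in\mathbb R^d$, chosen without reference to $w$ and grouped into at most $1+\log\mu$ rounds, with these properties.*

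1. *Round $p=0,1,\dots$ has $O((p+1)^52^{-p}\mu)$ shifts. Each coordinate is nonzero in $O(\Lambda)$ of them.*
2. *Let $w\in\mathcal B$ satisfy $r(w)+\ell(w)/b\le\mu$. If each round $p$ supplies $(b,\varepsilon_p^2)$-readings of the phases $w\cdot x$, a decoder returns $w$ with probability at least $0.99$.*
3. *On any data, the decoder returns a vector of $\mathcal B$ in time $\mu(\Lambda+\log\mu)^{O(1)}$.*

*Proof.* Put $\Delta=\lceil d/\mu\rceil$. Let $\psi(0)=0$ and $\psi(y)=1+b^{-1}\log(\Delta|y|)$ for nonzero integers $y$. Write $g=\psi(1)$ and $\Psi(v)=\sum_i\psi(v(i))$. The function $\psi$ is subadditive, and $\psi\le g\operatorname{len}$. For $w\ne0$ as in part 2 we have $\Delta\le2d/r(w)$, so $\Psi(w)\le\mu$.

Start with $\hat w=0$, and write $v=w-\hat w$ and $\mu_p=2^{-p}\mu$. We perform round $p$ as long as $\mu_p\ge g$. It suffices to maintain $\Psi(v)\le\mu_p$, since $\Psi(v)<g$ forces $v=0$. Assume this bound at the start of round $p$.

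*Buckets.* Let $n=\lceil\mu_p/(g\varepsilon_p)\rceil$. Give coordinate $i\in\{0,\dots,d-1\}$ the label $l_i=\lfloor i/n\rfloor$. Put it in bucket $i+\lfloor n\xi l_i\rfloor\bmod n$, where $\xi$ is uniform in $[0,1)$. A bucket and a label determine the coordinate, and two coordinates share a bucket with probability at most $2/n$.

For each bucket form the sums $X=\sum v(i)$ and $X'=\sum l_iv(i)$. Both are at most $d^2N\le2^{2\Lambda}$ in modulus. Since $l_i\le\Delta g2^p$, these $2n$ integers have total length at most $\lambda=(p+3)\mu_p$. Apply Lemma 2 to them with $\varepsilon=\varepsilon_p^2$. Each cell sum has the form $v\cdot x$, and these vectors $x$ are the shifts. Subtracting $\hat w\cdot x$ turns a reading of $w\cdot x$ into one of $v\cdot x$.

*Update.* If $\hat X\ne0$ and $\hat X'/\hat X$ is the label of a coordinate in the bucket, add $\hat X$ to that entry of $\hat w$. Then clip $\hat w$ to $\mathcal B$, which cannot increase $\Psi(v)$. Parts 1 and 3 follow from Lemma 2.

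*Progress.* Call a bucket clean if it contains at most one nonzero entry of $v$ and both of its sums are decoded correctly. After the update, $v$ vanishes on every clean bucket. By subadditivity, any other bucket has new weight at most twice its old weight plus $g\operatorname{len}(\hat X-X)$.

The vector $v$ has at most $\mu_p/g$ nonzero entries. Each of them therefore lies in an unclean bucket with probability at most $2\varepsilon_p+C\varepsilon_p^2$. It follows that
$$\mathbb E\Psi(v_{\rm new})\le C\varepsilon_p\mu_p+Cng\varepsilon_p^2\le C\varepsilon_p\mu_p .$$
By Markov's inequality, the bound $\Psi(v_{\rm new})\le\mu_{p+1}$ fails with probability $O(\varepsilon_p)$. These probabilities sum to at most $0.01$ when $c_0$ is small. ∎

## 4 Algorithm

In this section, we produce readings for all unknown frequencies at once. We first find a short integer *fingerprint* $h_j=w_j\cdot u$ for each frequency. The fingerprints let us separate the modes at a cost that depends only on how many frequencies are still unknown.

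### 4.1 Finding the Fingerprints

Let $F(t)=\sum_ja_je(h_jt)$, with distinct integers $|h_j|\le2^{O(\Lambda)}$ and coefficients as in (2.1). Suppose $\hat F$ has frequencies in a list $\mathcal L$, and put $E=\|F-\hat F\|_{L^2}^2$.

A *refinement step of size $B$* samples $F-\hat F$ at $t_0+t\tau$ for $0\le t<B$, with $t_0,\tau$ independent and uniform. It adds the empirical Fourier coefficients on $\mathcal L$ to $\hat F$. The sample points are pairwise independent and uniform modulo 1, so
$$\text{each new coefficient has mean square error at most }(E+\sigma^2)/B. \tag{4.1}$$
In particular, if $\mathcal L$ contains every $h_j$, then starting from $\hat F=0$,
$$O(\Lambda)\text{ steps of size }4|\mathcal L|\text{ give }\mathbb EE\le\sigma^2. \tag{4.2}$$

**Lemma 3.** *Let $S=s\log2R+\sigma^2\log(sR)$. With probability at least $0.99$, one can find all $h_j$, and each $a_j$ to within $1/3$, using $O(S\Lambda)$ samples and expected time $S\Lambda^{O(1)}$.*

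*Proof.* We first describe a *location step* with $B$ bins. Take the multipliers of Lemma 1 with $b=b_0$ and $n=O(\Lambda)$, together with $\alpha=0$. Choose $t_0,\tau$ uniformly. For each $\alpha$, let $Y_\alpha$ be $1/B$ times the DFT of the samples of $F-\hat F$ at $\alpha+t_0+t\tau$, $0\le t<B$. In each bin, decode the phases of $Y_\alpha/Y_0$ and add the result to $\mathcal L$.

Suppose $h_j\notin\mathcal L$, and consider the bin nearest to $B\tau h_j$ modulo $B$. Mode $j$ contributes $e(\alpha h_j)$ times a number that is independent of $\alpha$ and has modulus at least $2|a_j|/\pi$. Any other mode $h$ is damped by a factor at most $C/(1+B\|\tau(h-h_j)\|)$. Averaging over $t_0$ and then $\tau$ shows that the other modes and the noise have mean square at most $C(E+\sigma^2)/B$. Apply (2.2) and Markov's inequality to $Y_0$ and to the number of inaccurate $Y_\alpha$. This gives
$$\mathbb P(h_j\text{ is missed})\le\frac{C(E+\sigma^2)}{B|a_j|^2}. \tag{4.3}$$

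Start with $\mathcal L=\emptyset$ and $\hat F=0$. Put $\kappa_i=\min(s,400sR^22^{-i})$. For $i=0,1,\dots$, as long as $\kappa_i\ge1$, perform a location step with $\lceil C(\kappa_i+\sigma^2)\rceil$ bins and then a refinement step of size $24|\mathcal L|$.

Before round $i$, let $k$ be the number of missing fingerprints and $U\ge k$ their total energy. Let $D=E-U$ and
$$\Phi_i=U+\frac{kD}{\kappa_i+\sigma^2}.$$
If $k\le\kappa_i$ and $C$ is large, then (4.1), (4.3) and $\kappa_{i+1}\ge\kappa_i/2$ give
$$\mathbb E[\Phi_{i+1}\mid\text{past}]\le\frac{3k(U+D+\sigma^2)}{24(\kappa_i+\sigma^2)}\le\frac{\Phi_i}4 .$$
We have $\Phi_0\le sR^2$ and $k\le\min(s,\Phi_i)$. Hence the probability that $k>\kappa_i$ occurs first at index $i$ is at most $2^{-i}/400$. With probability at least $1-1/200$ we end with $k=0$.

The total number of bins, and hence $|\mathcal L|$, is $O(S)$. By (4.2) we can now arrange $E\le400\sigma^2$, except with probability $1/400$. Apply $O(\Lambda)$ independent refinement steps of size $\lceil C\sigma^2\rceil$ to this same $\hat F$, and take medians of real and imaginary parts. Except with probability $1/400$, all coefficients on $\mathcal L$ are then accurate to $1/3$. Keep those of modulus above $1/2$. There are $O(\Lambda^2)$ progressions in all, so (F1) gives the time bound. ∎

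### 4.2 Least Squares in the Presence of Collisions

On a progression of length $O(k)$, some of $k$ hashed modes will nearly collide, and the Vandermonde matrix may be very badly conditioned. We show that most coefficients are nevertheless stable. Componentwise bounds for separated clusters appear in [2], and interpolating polynomials are used for such bounds in [20]. Here nothing is assumed about the clusters.

**Lemma 4.** *Let $K\ge1$, let $n>\max(K,k)$ be an integer, and let $\theta_1,\dots,\theta_k$ be distinct modulo 1. Put $V=(e(t\theta_j))_{0\le t<3n,\,j\le k}$. Let $I$ be the set of $j$ with $\|\theta_j-\theta_i\|>K/n$ for all $i\ne j$. There is $G\subset I$ with $|I\setminus G|\le2k/K$ such that*
$$\sum_{j\in G}|c_j|^2\le\frac{C_K}n\|Vc\|_2^2\qquad\text{for all }c\in\mathbb C^k .$$

*Proof.* Put $z_j=e(\theta_j)$. Take an $L^2$-orthonormal basis $(P_a)$ of the polynomials of degree less than $n$ that vanish at every $z_j$. The function $\kappa(\theta)=\sum_a|P_a(e(\theta))|^2$ is at most $n$ and has integral $n-k$. So $\{\kappa<n/2\}$ has measure at most $2k/n$.

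The arcs of length $K/n$ centered at $\theta_j$, $j\in I$, are disjoint. Let $G$ consist of those $j\in I$ whose arc contains a point with $\kappa\ge n/2$. Then $|I\setminus G|\le2k/K$.

Fix $j\in G$. Some polynomial $P$ in the span of the $P_a$ has $\|P\|_2=1$ and $|P|^2\ge n/2$ at a point of the arc. The entire function $\phi(y)=n^{-1/2}P(z_j(1+y/n))$ then satisfies
$$|\phi(y)|\le\exp|y|,\qquad\max_{|y|\le\pi K}|\phi(y)|\ge2^{-1/2}. \tag{4.4}$$

Let $y_1,\dots,y_p$ be the zeros of such a function in $|y|\le1$, with multiplicity. We claim that $p\le C_K$ and that $\phi(y)/\prod_a(y-y_a)$ has modulus at least $1/C_K$ at $0$. By Montel's theorem, every sequence satisfying (4.4) has a subsequence converging locally uniformly to a nonzero function. This bounds $p$. Pass to a further subsequence along which $p$ is constant and the zeros converge. The quotients then converge uniformly on $|y|=2$, hence inside, to a nonzero function. By Hurwitz's theorem the limit has no zero in $|y|<1$. This proves the claim.

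Put $\zeta_a=z_j(1+y_a/n)$ and $\tilde P(z)=P(z)/\prod_an(z-\zeta_a)$. Exact division by $z-\zeta_a$ convolves the coefficients with at most $n$ powers of $\zeta_a$, each of modulus less than 3. Thus $\|\tilde P\|_2\le3^p$, while $|\tilde P(z_j)|\ge\sqrt n/C_K$. The other nodes are farther than $1/n$ from $z_j$, so they remain zeros. Define
$$W_j(z)=\frac{\tilde P(z)}{\tilde P(z_j)}\Big(\frac1n\sum_{t<n}(z/z_j)^t\Big)^2 .$$
This polynomial has degree less than $3n$ and satisfies
$$W_j(z_i)=\delta_{ij},\qquad|W_j(e(\theta))|\le C_K(1+n\|\theta-\theta_j\|)^{-2}.$$
Hence $\int|W_j|\le C_K/n$, and $\sum_{j\in G}|W_j|\le C_K$ on the circle.

For $W=\sum_{j\in G}\bar c_jW_j$, the Cauchy–Schwarz inequality now gives $\|W\|_2^2\le C_Kn^{-1}\sum_G|c_j|^2$. The lemma follows from
$$\sum_{j\in G}|c_j|^2=\sum_ic_iW(z_i)\le\|W\|_2\|Vc\|_2 .\qquad∎$$

Now suppose that the fingerprints $h_j=w_j\cdot u$ are distinct and known, where $u\in\mathbb Z^d$. Suppose also that we have estimates with
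$$\sum_j|a_j-\hat a_j|^2\le200\sigma^2/\Lambda. \tag{4.5}$$
Let $\mathcal A$ be a set of $k$ *active* indices, and assume that $w_i$ is known for $i\notin\mathcal A$. Put $b_k=b_0+\lfloor\frac12\log(1+k/\sigma^2)\rfloor$.

**Lemma 5.** *After a preparation using $O(k+\sigma^2)$ samples, there is a random set $G\subset\mathcal A$ with $\mathbb E|\mathcal A\setminus G|\le k/25$ and the following property. For any $T$ shifts $x$ and any $\varepsilon\in(0,1)$, one obtains $(b_k,\varepsilon)$-readings of the phases $w_j\cdot x$, for every $j\in G$, from $O(T(k+\sigma^2)/\varepsilon)$ samples. The procedure does not need to know $G$.*

*Proof.* Write $b=b_k$. Choose $\tau$ uniformly, and apply Lemma 4 to $\theta_j=\tau h_j$, $j\in\mathcal A$, with $K=200$ and $n=200Kk$. Differences of nodes are uniform, so each index lies outside $I$ with probability at most $1/100$. We obtain a set $G$ missing at most $2k/100$ indices in expectation, with
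$$\sum_{j\in G}|(V^+y)_j|^2\le C\|y\|_2^2/n\qquad\text{for all }y. \tag{4.6}$$
For $i\notin\mathcal A$ let $v_i=(e(t\tau h_i))_{t<3n}$, and put
$$S_j=\sum_{i\notin\mathcal A}|a_i-\hat a_i|^2\,|(V^+v_i)_j|^2 .$$
By (4.5) and (4.6), $\sum_{j\in G}S_j\le C\sigma^2/\Lambda$. After removing at most $k/100$ further indices, we have $S_j\le C\sigma^2/(k\Lambda)$ on $G$.

Given the shifts, put $\nu=\lceil C_1\varepsilon^{-1}(1+\sigma^2/k)\rceil$. Choose fresh uniform $t_0,\tau'$, common to all these shifts, and let $t_p=t_0+p\tau'$. For each shift $x$ and each $p<\nu$, sample $f$ at
$$x+(t_p+t\tau)u,\qquad0\le t<3n .$$
Subtract the known modes, with coefficients $\hat a_i$, and call the resulting vector $y_p$. Since $V^+V$ is the identity,
$$\frac1\nu\sum_{p<\nu}e(-h_jt_p)(V^+y_p)_j=a_je(w_j\cdot x)+\zeta+\zeta', \tag{4.7}$$
where $\zeta$ comes from the noise and $\zeta'$ from the errors $a_i-\hat a_i$.

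Let $j\in G$. By (4.6), $\mathbb E|\zeta|^2\le C\sigma^2/(k\nu)$. Given the sample points, the variables $\zeta$ of different shifts are independent. The term $\zeta'$ is the average, over the pairwise independent points $t_p$, of a trigonometric polynomial with mean zero and squared norm $S_j$. Hence $\mathbb E|\zeta'|^2=S_j/\nu$.

We have $\sigma^2/(k\nu)\le\varepsilon4^{b_0-b}/C_1$. For large $C_1$, the events $|\zeta|>2^{-b-1}$ and $|\zeta'|>2^{-b-1}$ therefore satisfy the bounds required of $E_t$ and $E_t'$. We may also allow an error $c2^{-b}$ in each subtraction, which changes (4.7) by at most $2^{-b-1}$. Outside the two events, (2.2) shows that the argument of (4.7), divided by $2\pi$, is accurate to $2^{-b-1}$.

It remains to remove the phase of $a_j$. During the preparation, perform this measurement once with $x=0$ and $\varepsilon=1/200$, and subtract its phase from all later ones. Delete from $G$ the indices for which it was inaccurate. This removes at most $k/100$ more indices in expectation. ∎

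### 4.3 Description of the Pseudocode

Fix a prime $q$ of order $C2^{2\Lambda}$. For a uniform residue $\gamma$, define $u(i)=\gamma^i\bmod q$ for $0\le i<d$. A nonzero polynomial of degree less than $d$ has fewer than $d$ roots modulo $q$. Thus
$$\mathbb P(w\cdot u=w'\cdot u)\le d/q\qquad\text{for distinct }w,w'\in\mathcal B. \tag{4.8}$$
We use two independent vectors of this kind. The first separates the modes, and the second tests the candidates.

**Algorithm 1.** Input: $s,d,N,R,\sigma$ and access to noisy samples.

1. Draw $u,u'$. Apply Lemma 3 to $F(t)=f(t(u+2dNq\,u'))$. Split its frequencies into the pairs $h_j=w_j\cdot u$ and $h'_j=w_j\cdot u'$, and order them by $h_j$.
2. Apply (4.2) to $t\mapsto f(tu)$ with $\mathcal L=\{h_j\}$, followed by one refinement step of size $s\Lambda$. This gives the $\hat a_j$. Make all indices active.
3. While there are $k\ge1$ active indices, perform the following *epoch*.
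   - For $\mu=1,2,4,\dots$, make a fresh preparation as in Lemma 5. Run Theorem 1 with $b=b_k$ for all active indices, using common shifts. Accept the candidate $\hat w_j$ if $\hat w_j\cdot u'=h'_j$.
   - At the first $\mu$ for which at least $k/4$ candidates are accepted, record them, make their indices inactive, and end the epoch.
4. Let $m'$ be the number of samples taken so far. Apply $O(\log s)$ independent refinement steps of size $\lceil m'/\log s\rceil$ to the approximation from Step 2. Output the recorded frequencies with the medians of the resulting coefficients.

Short frequencies leave the active set early. The long ones are then read with fewer samples per shift.

### 4.4 Runtime and Sampling Complexity for Arbitrary Signals

**Theorem 2.** *Let $f$ be any signal of the form (2.1), with noise as in Section 2.2. With probability at least $9/10$, Algorithm 1 has all of the following properties.*

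1. *It returns every frequency exactly.*
2. *The number of samples is*
$$m\le C\left(\frac{H}{\log(2+H/(\sigma^2L))}+Z+s\Lambda\log2R+\sigma^2(L+\Lambda)\log(sR)\right). \tag{4.9}$$
3. *The runtime is $(H+\sigma^2L)\Lambda^{O(1)}$.*
4. *Every coefficient has error at most $C\sigma\sqrt{(\log s)/m}\le C\sigma/\sqrt s$.*

*The algorithm is not given $Z$, $H$ or $L$. The bounds remain valid when these are replaced by upper bounds.*

*Proof.* By (4.8), the $h_j$ are distinct with probability at least $0.99$. Step 1 then succeeds with probability at least $0.99$.

Consider an ideal run that is given the true $h_j$ and accepts a candidate exactly when it is correct. This run is independent of $u'$. By (4.1) and (4.2), Step 2 has expected squared error at most $2\sigma^2/\Lambda$. So (4.5) holds with probability at least $0.99$, and we condition on it.

*One epoch.* Let $r_{(i)}$ and $\ell_{(i)}$ be the $i$th largest of the numbers $r(w_j)$ and $\ell(w_j)$, respectively. With $k$ active indices, put $k'=\lceil k/4\rceil$ and
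$$\mu(k)=1+r_{(k')}+\ell_{(k')}/b_k .$$
For $\mu\ge\mu(k)$, more than $k/2$ active frequencies satisfy the hypothesis of Theorem 1. By that theorem and Lemma 5, the expected number of them that are not recovered is at most $k/25+k/100=k/20$. Such an attempt therefore ends the epoch with conditional probability at least $4/5$.

An attempt uses at most
$$C(k+\sigma^2)\Big(1+\sum_p(p+1)^52^{-p}\mu\,\varepsilon_p^{-2}\Big)=O((k+\sigma^2)\mu)$$
samples. Beyond $\mu(k)$, the cost doubles at each attempt while the probability of continuing falls by a factor of 5. In expectation, the epoch thus uses $O((k+\sigma^2)\mu(k))$ samples and $O(\Lambda)$ attempts.

*Summing the epochs.* Each epoch multiplies $k$ by at most $3/4$. There are $O(\log s)$ epochs, and $\mu(k)\le3L$. The terms $\sigma^2\mu(k)$ therefore sum to $O(\sigma^2L\log s)$.

For a nonincreasing nonnegative sequence we have $kx_{(k')}\le8\sum_{k'/2<i\le k'}x_{(i)}$, and each $i$ occurs in $O(1)$ of these ranges. Summing over epochs gives
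$$\sum k=O(s),\qquad\sum kr_{(k')}=O(Z),\qquad\sum k\ell_{(k')}=O(H).$$

Put $\rho=H/(\sigma^2L)$. We claim that $\sum k\ell_{(k')}/b_k=O(H/\log(2+\rho))$. This is clear for $\rho\le4$. For $\rho>4$, the epochs with $k\ge\sigma^2\sqrt\rho$ have $b_k\ge c\log\rho$ and contribute $O(H/\log\rho)$. The other epochs contribute at most $4\sigma^2\sqrt\rho\,L=4H/\sqrt\rho$. This proves the claim.

Steps 1 and 2 use $O(S\Lambda)$ samples, with $S$ as in Lemma 3. Step 4 multiplies the total by a constant. Thus (4.9) holds in expectation.

*Runtime.* The least squares problems are handled by (F1), and the decoding by Theorem 1. It remains to account for subtracting the known modes.

All shifts of one round use the same grid of values $t_p+t\tau$. Evaluate the known modes on this grid once, at shift zero, by (F2). For each shift $x$, add the correction with coefficients $\hat a_i(e(w_i\cdot x)-1)$. Each coordinate occurs in $O(\Lambda)$ shifts of the round, and these can be listed from its bucket. So only $O(Z\Lambda)$ correction coefficients are nonzero in the whole round. Precision $\delta=2^{-O(\Lambda)}$ suffices in (F2).

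An attempt therefore takes time $((k+\sigma^2)\mu+s+Z)(\Lambda+\log\mu)^{O(1)}$. Summing as before, and using $s-1\le Z\le H$, gives part 3 in expectation. By Markov's inequality, parts 2 and 3 each hold with probability at least $0.99$ after enlarging the constants.

*The acceptance test.* The ideal run produces $O(s\Lambda)$ candidates in expectation, independently of $u'$. By (4.8), some wrong candidate passes the actual test with probability $O(s\Lambda d/q)\le0.01$. If none does and Step 1 succeeds, the actual run coincides with the ideal run.

*Coefficients.* By (4.1) and (4.5), each estimate in Step 4 has mean square error $O(\sigma^2\log s/m')$. With probability at least $0.99$, all $s$ medians have error $O(\sigma\sqrt{(\log s)/m'})$. Since $s\Lambda\le m'\le m\le Cm'$, part 4 follows.

The failure probabilities sum to less than $1/10$. ∎

## 5 Evaluation of the Bounds

### 5.1 A Lower Bound for Each Signal

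In this section, we show that the main term of (4.9) is needed even by an algorithm that knows the sizes of all entries in advance.

Let $\Gamma(w)$ consist of the vectors obtained from $w$ by permuting coordinates and replacing each nonzero entry by a nonzero integer of no larger modulus. Then
$$|\Gamma(w)|\ge\binom d{r(w)}\prod_{w(i)\ne0}2|w(i)|\ge2^{\ell(w)}. \tag{5.1}$$
Let $\mathcal C(f)$ be the class of signals with distinct frequencies $w'_j\in\Gamma(w_j)$ and all coefficients equal to 1. Their values of $Z,H,L$ are at most those of $f$.

**Theorem 3.** *Let the noise be circular complex Gaussian of variance $\sigma^2$. Suppose an algorithm, possibly randomized and adaptive, takes at most $m$ samples and finds the frequency set of each signal in $\mathcal C(f)$ with probability at least $2/3$. Then for every set $\mathcal J$ of indices,*
$$m\log\Big(1+\frac{|\mathcal J|^2}{\sigma^2}\Big)\ge\frac23\sum_{j\in\mathcal J}\big(\ell(w_j)-\log2s\big)-1 .$$

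*Proof.* We use the standard argument from Fano's inequality. Removing indices with $\ell(w_j)\le\log2s$ from $\mathcal J$ only strengthens the claim, so assume there are none.

Keep $w_j$ for $j\notin\mathcal J$, and choose the other frequencies one at a time without repetition. By (5.1), frequency $j$ has at least $2^{\ell(w_j)-1}$ choices. Each set arises at most $s^{|\mathcal J|}$ times. The logarithm of the number of sets is therefore at least $\sum_{\mathcal J}(\ell(w_j)-\log2s)$.

Draw one of these sets uniformly. After the fixed modes are subtracted, a sample has second moment at most $|\mathcal J|^2+\sigma^2$, conditionally on the past and on the algorithm's random choices. The Gaussian maximizes entropy for a given second moment, so the sample carries at most $\log(1+|\mathcal J|^2/\sigma^2)$ bits about the set. The chain rule and Fano's inequality finish the proof. ∎

**Corollary 1.** *Fix $\epsilon>0$, let $R=O(1)$, and put $b^*=\log(2+H/(\sigma^2L))$. Suppose $H\ge s^\epsilon\sigma^2L$ and $H\ge b^*(Z+s\Lambda)$. In Gaussian noise, the optimal number of samples for $\mathcal C(f)$ is $\Theta_\epsilon(H/b^*)$, and Algorithm 1 attains it.*

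*Proof.* The hypotheses give $L\ge H/s\ge\Lambda$ and $\sigma^2L\log s=O_\epsilon(H/b^*)$. So (4.9) is $O_\epsilon(H/b^*)$. They also give $H\ge\frac32s\log2s$ and $\log(1+s^2/\sigma^2)=O_\epsilon(b^*)$. Apply Theorem 3 with all indices. ∎

### 5.2 Sampling Complexity on Standard Search Spaces

Call $\Gamma\subset\mathbb Z^d$ a *symmetric lower set* if it is closed under permuting coordinates and under replacing an entry by any integer of no larger modulus. Examples are cubes, $\ell_p$ balls, hyperbolic crosses, and their subsets of bounded interaction order.

**Corollary 2.** *Let $R=O(1)$, and let the frequencies lie in a symmetric lower set $\Gamma$ with largest entry $N/2$. Put $r_\Gamma=\max_{w\in\Gamma}r(w)$. If $\sigma^2\le s/\log s$, then $O(s\log|\Gamma|)$ samples and time $s\log|\Gamma|\cdot\log^{O(1)}(sdN)$ suffice. If $\sigma^2\le s^{1-\epsilon}$, the number of samples is*
$$O_\epsilon\Big(\frac{s\log|\Gamma|}{\log s}+sr_\Gamma+s\log(sdN)\Big).$$

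*Proof.* Run Algorithm 1 with noise bound $\max(\sigma,1)$. Since $|\Gamma|\ge\max(s,dN)$, we have $\Lambda=O(\log|\Gamma|)$. By (5.1), we may use the upper bounds $L=\log|\Gamma|$, $H=sL$ and $Z=sr_\Gamma\le H$ in Theorem 2. ∎

On the full cube with $N>5s$, $d\ge\log s$ and $\sigma^2\le s^{1-\epsilon}$, this gives $O_\epsilon(sd\log N/\log s)$ samples for every frequency set. That is smaller than the average-case bound of [5] by a factor $\log s$.

On the hyperbolic cross $\prod_i(1+|w(i)|)\le1+N/2$, we have $r(w)\le\log N$ and $\ell(w)=O(\log N\log2d)$. If $d$ and $N$ are fixed positive powers of $s$ and $\sigma=1$, Theorem 2 gives $O(s\log s)$ samples and time $s\log^{O(1)}s$. Theorem 3, applied to frequencies with $\lfloor\log(N/2)\rfloor$ entries $\pm1$, shows that this sample count is optimal.

### 5.3 Runtime Complexity for Dense Frequencies

When no compression is wanted, the fingerprints also yield both bounds of [5] for every frequency set.

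**Proposition 1.** *Let $R=O(1)$, $\sigma^2=O(s)$ and $d\ge\Lambda^C$. With probability at least $9/10$, all frequencies can be found with $O(sd\log N)$ samples in time $O(sd\log s\log N)$.*

*Proof.* Apply Lemma 3 to $f(tu)$. Its cost is within the stated bounds. For a shift $x$, apply a fresh refinement step of size $Cs$, with $\hat F=0$, to $t\mapsto f(x+tu)$. By (4.1), it estimates any given $a_je(w_j\cdot x)$ to within $1/3$, except with an arbitrarily small constant probability. By (F2) it costs $O(s\log s)$.

Split the coordinates into blocks of size $n=C\Lambda$. Spielman [24] gives a binary linear code of dimension $n$ and length $O(n)$, with an encoding circuit of $O(n)$ XOR gates and a linear-time decoder that corrects a constant fraction of errors. Replace XOR by integer addition, and let $g_t$ be the rows of the resulting matrix.

Suppose a block $w$ of a frequency is known modulo $2^p$, with residue $w'$. Then $e((w-w')\cdot g_t/2^{p+1})=\pm1$ represents the $t$th code bit of the next binary digits of $w$. The shift $g_t/2^{p+1}$ reveals this sign, with errors that are independent across $t$. The circuit computes all $w'\cdot g_t$ modulo $2^{p+1}$ in $O(n)$ operations.

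By Chernoff's bound, decoding fails with probability $2^{-\Omega(n)}$. Take a union bound over the frequencies, the blocks and the $\lceil\log(N+1)\rceil$ digits. There are $O(d\log N)$ shifts in total. ∎

## 6 Conclusion

The cost of noisy sparse Fourier recovery can be tied to the length of the frequencies actually present, with no assumption on their distribution or their collisions. Superposing scales lets each entry pay for its own digits. Lemma 4 lets each shift pay only for the frequencies that remain unknown. The resulting sample count is optimal in the range of Corollary 1.

Outside that range, we have not shown that the last three terms of (4.9) are necessary in their stated form. The analysis is in exact arithmetic, the constants are not optimized, and we report no experiments. A numerically stable implementation of the least squares step is a natural next question.
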